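\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\newcommand{\Pl}{P^{\mathrm{loc}}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When More Observations Hide Local Groups:\\ A Reflection Law for the Sample IFAM in\\ Gaussian Multi-level Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse covariance matrix-based financial adjacency matrix (IFAM) of Oh and Kim detects local groups of assets from the negative entries of a precision matrix, which they estimate by a factor-adjusted graphical lasso. We ask what happens if the sample covariance matrix is simply inverted. After normalization, this sample IFAM is well defined even when the number of observations $T$ is below the number of assets $p$. We study it in Gaussian multi-level factor models whose groups have size of order $m\asymp p^v$, $0<v<1$, and cannot be split, assuming that $T$ far exceeds the number of factors and that $|T-p|\gg\log p$. With uncorrelated idiosyncratic errors, thresholding recovers the groups if and only if
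$N=\max(T,p^2/T)-p$ is at least of order $m^2\log p$. With equal group sizes, local loadings and error variances, the transition is sharp at $N=(2-\sqrt{2v})^2m^2\log p$. Thus $T<p$ observations act like $p^2/T$ observations, and for $v>1/2$ recovery succeeds, then fails over a polynomially wide range of $T$, and then succeeds again. In a range of small samples, a common-neighbor rule recovers the groups with no sparsity condition on the errors, even in models where it fails for the population IFAM.
\end{abstract}

\section{Introduction}

Asset returns respond to factors that move the whole market and to factors that move only a group of assets. The groups need not follow national or industry labels \citep{ando}, and large covariance estimators such as Double-POET take them as an input \citep{choi}. They therefore have to be learned from data. Existing methods do so by estimating the global and local loading spaces in turn \citep{zhang}, or by exploiting a block structure of the covariance matrix \citep{bunea}.

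\citet{oh} proposed a graph for this task. Their inverse covariance matrix-based financial adjacency matrix (IFAM) keeps the negative off-diagonal entries of the precision matrix. For $p$ assets in groups of size $m\asymp p^v$, they show that a threshold of order $1/m$ retains a positive fraction of the pairs within a group and a vanishing fraction of the pairs between groups. To obtain this property from $T$ observations, they remove the global factors by principal components, apply the graphical lasso, and restore the factors. Their guarantee requires $v<1/5$, $T\gtrsim p^{8v}\log p$, sparsity, an incoherence condition, and the number of global factors.

In this paper, we ask whether that estimation step is needed. In their numerical work, Oh and Kim normalize IFAM by the diagonal of the precision matrix. The result is free of scale, so it has a limit when a singular sample covariance matrix is inverted with a vanishing ridge. We call this limit the \emph{sample IFAM}. It exists for every $T$ and involves no tuning parameter.

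We find that its quality is not monotone in $T$. It is governed by
\begin{equation}\label{eq:N}
N=\max(T,\,p^2/T)-p,
\end{equation}
which is unchanged by the reflection $T\mapsto p^2/T$. Our results concern Gaussian returns and groups that cannot be split, when $T$ far exceeds the number of factors $r\asymp p^{1-v}$ and $|T-p|\gg\log p$. They hold for all $v\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item With uncorrelated idiosyncratic errors, thresholding the sample IFAM recovers the groups if and only if $N\gtrsim m^2\log p$ (Theorem \ref{thm:order}).
\item If group sizes, local loadings and error variances are also equal, the transition is at $N=(2-\sqrt{2v})^2m^2\log p$. In that case the edge density property of \citet{oh} holds if and only if $N/m^2\to\infty$ (Theorem \ref{thm:sharp}).
\item If $T\ll\min\{p/\sqrt m,\ p^2/(m^2\log p)\}$, a common-neighbor rule recovers the groups for every well-conditioned idiosyncratic covariance matrix (Theorem \ref{thm:dense}). The population IFAM does not have this property (Proposition \ref{prop:example}).
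\end{enumerate}

The intuition is as follows. For $T<p$, the sample IFAM is a normalized positive part of the projection $H$ onto the span of the observations. Once $T\gg r$, this span nearly contains the loading space, which contributes entries of order $1/m$ within groups. Further observations do not strengthen these entries. They only add noise directions to the span. Since $\sum_{i,j}H_{ij}^2=T$, the noise in an entry is of order $\sqrt T/p$ for $T\ll p$, and it grows with $T$.

Several ingredients have a history. The matrix $H$ is a form of the shape interaction matrix of \citet{costeira}, and \citet{dillon} relates it to partial correlations. Partial correlations based on the Moore--Penrose inverse, which is a different matrix, were studied by \citet{hero}, and \citet{schafer} saw their accuracy deteriorate near $T=p$ in simulations. A peak at $T=p$ is also familiar from ridgeless regression \citep{hastie}. It is known that $H$ is approximately $\Sigma(\Sigma+\kappa I)^{-1}$, where $\Sigma$ is the covariance matrix and $\kappa$ is an implicit ridge. \citet{derezinski} prove this in expectation when $\tr\Sigma/\|\Sigma\|>T$, a condition that a pervasive factor violates. Related results are the anisotropic local laws \citep{knowles,ma} and the dimension-free bounds of \citet{cheng} and \citet{misiakiewicz}. The last of these gives entrywise errors of order at least $T^{-1/2}$, which for $T<p$ and $v>1/2$ exceeds the signal $1/m$. We need the exact noise scale and the extreme values of the noise, and we derive both directly (Proposition \ref{prop:law}). We are not aware of earlier work on the reflection \eqref{eq:N} or on the sample sizes at which the sample IFAM recovers groups.

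Section \ref{sec:main} gives the model and the results, and Section \ref{sec:conclusion} concludes. The paper is theoretical, and all proofs are in the Appendix.

\section{The sample IFAM}\label{sec:main}

\subsection{Model setup}

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\col$ for the column space, and $e_i$ for the standard basis vectors. For a vector $b$, the vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere. Limits are taken as $p\to\infty$. Positive constants $c$ and $C$ do not depend on $p$ or $T$ and may change from line to line.

The assets $1,\dots,p$ are partitioned into groups, and $g_i$ is the group of asset $i$. As in \citet{oh}, the return vector is $Y_t=BF_t+U_t$, with covariance matrix
\[
\Sigma=B\Sigma_FB^\top+\Sigma_u .
\]
The $p\times r$ loading matrix $B$ consists of a block $B_c$ with $r_c\ge0$ global columns and, for each group $G$, a block $B_G$ with $r_G$ columns that vanish outside $G$. Let $b^G$ be the first column of $B_G$.

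\begin{assumption}\label{ass:model}
For a fixed $v\in(0,1)$ and some $m\asymp p^v$, the following hold for every group $G$.
\begin{enumerate}[label=(\alph*)]
\item We have $cm\le|G|\le Cm$, $1\le r_G\le C$ and $r_c=o(p/m)$. The entries of $B_c$ and $B_G$ are at most $Cp^{-1/2}$ and $Cm^{-1/2}$ in absolute value, respectively, and $b^G_i\ge cm^{-1/2}$ for $i\in G$.
\item The eigenvalues of $B^\top B$ and of $\Sigma_u$ lie in $[c,C]$, and those of $\Sigma_F$ are at least $cm$.
\item For every $S\subset G$, we have $\dist^2(b^G_S,\col B_G)\ge c\,|S|\,|G\setminus S|/m^2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:sample}
The vectors $Y_1,\dots,Y_T$ are independent $\mathcal N(0,\Sigma)$, $T/r\to\infty$, and $|T-p|/\log p\to\infty$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:model}(a)--(b) corresponds to Assumption 1(a)--(c) of \citet{oh}. Here the factors may be correlated, $r_c$ may grow, and no eigenvalue gap between global and local factors is required. Part (c) is what we mean by saying that a group cannot be split. Some such condition is needed, since otherwise the union of two groups could be declared a single group. It is automatic when $r_G=1$, because the squared distance then equals $|b^G_S|^2|b^G_{G\setminus S}|^2/|b^G|^2$.
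\end{remark}

For a symmetric matrix $\Omega$ with positive diagonal, let $\rho(\Omega)_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ for $i\ne j$. The normalized population IFAM is the entrywise positive part of $\rho(\Sigma^{-1})$. Let $X=(Y_1,\dots,Y_T)\in\mathbb R^{p\times T}$. We define the sample IFAM as the entrywise positive part of
\[
\hat R=\lim_{\lambda\downarrow0}\rho\big((T^{-1}XX^\top+\lambda I)^{-1}\big).
\]
For $T\ge p$, the entries of $\hat R$ are the sample partial correlations. For $T<p$, almost surely,
\[
\hat R_{ij}=\frac{H_{ij}}{\sqrt{(1-H_{ii})(1-H_{jj})}},\qquad H=X(X^\top X)^{-1}X^\top .
\]
For $\tau\ge0$, let $\mathcal A_\tau$ be the graph that joins $i\neq j$ when $\hat R_{ij}>\tau$. A graph \emph{recovers the groups} if its connected components are exactly the groups.

\subsection{Fluctuations for an arbitrary covariance matrix}

We first describe $\hat R$ without using the factor structure. If $T<p$, let $\kappa>0$ be the solution of $\tr\Sigma(\Sigma+\kappa I)^{-1}=T$, and set
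\[
\nu=\kappa\tr\Sigma(\Sigma+\kappa I)^{-2},\qquad\hat\Omega=(I-H)/\kappa .
\]
If $T>p$, set $\kappa=0$, $\nu=T-p$ and $\hat\Omega=(T-p)(XX^\top)^{-1}$. In both cases $\hat R=\rho(\hat\Omega)$. Define the symmetric random matrix $W$ by
\begin{equation}\label{eq:W}
\hat\Omega=\Omega_\kappa-\Gamma W\Gamma,\qquad\Omega_\kappa=(\Sigma+\kappa I)^{-1},\qquad\Gamma=\Sigma^{1/2}\Omega_\kappa .
\end{equation}

\begin{proposition}\label{prop:law}
Let $\Sigma$ be any positive definite matrix, let $Y_1,\dots,Y_T$ be independent $\mathcal N(0,\Sigma)$, and let $T\ne p$.
\begin{enumerate}[label=(\alph*)]
\item For deterministic unit vectors $u,w$ and even $q$ with $2\le q<\nu/80$, we have $\|u^\top Ww\|_q\le9\sqrt{q/\nu}$.
\item Let $u_a,w_a$, $1\le a\le d$, be deterministic unit vectors, and suppose that $L=\log(3d)<\nu/320$. Put
\[
y_a=\sqrt\nu\,u_a^\top Ww_a,\qquad c_{ab}=(u_a^\top u_b)(w_a^\top w_b)+(u_a^\top w_b)(w_a^\top u_b).
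\]
Let $Z\in\mathbb R^d$ be centered Gaussian, and let $\Delta=\max_{a,b}|\cov(Z_a,Z_b)-c_{ab}|$. For every bounded $C^2$ function $f$,
\[
|\E f(y)-\E f(Z)|\le C\big\{f_2\big(\Delta+\sqrt{L/\nu}\big)+f_1L/\sqrt\nu\big\},
\]
where $f_1=\sup\sum_a|\partial_af|$, $f_2=\sup\sum_{a,b}|\partial_a\partial_bf|$, and $C$ is universal.
\end{enumerate}
\end{proposition}

Proposition \ref{prop:law} says that, for large $\nu$, the sample IFAM is a noisy version of the population IFAM of $\Sigma+\kappa I$. In a factor model, this matrix has the same loadings and groups as $\Sigma$. The noise is shaped by $\Gamma$, which is small when $\kappa$ is large.

\subsection{The reflection law}

We now determine, up to constants, when thresholding succeeds. Recall $N$ from \eqref{eq:N}.

\begin{thm}\label{thm:order}
Suppose that Assumptions \ref{ass:model} and \ref{ass:sample} hold and that $\Sigma_u$ is diagonal. There are constants $\theta,c_1,C_1>0$ such that the following hold with probability tending to one.
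\begin{enumerate}[label=(\alph*)]
\item If $N\ge C_1m^2\log p$, then $\mathcal A_{\theta/m}$ recovers the groups.
\item If $N\le c_1m^2\log p$, then there is no $\tau\ge0$ for which $\mathcal A_\tau$ recovers the groups.
\end{enumerate}
\end{thm}

The failure in Theorem \ref{thm:order}(b) occurs in every model that satisfies the assumptions, even if the threshold is chosen with knowledge of the groups.

To locate the transition exactly, call the model \emph{balanced} if $\Sigma_u=\sigma^2I$ and every group has $|G|=m$, $r_G=1$ and $b^G_i=m^{-1/2}$ for $i\in G$. The global loadings and $\Sigma_F$ are restricted only by Assumption \ref{ass:model}. For a given group $G$, let $\mathrm{ED}_{\rm in}(\tau)$ be the fraction of pairs in $G$ that are edges of $\mathcal A_\tau$, and let $\mathrm{ED}_{\rm out}(\tau)$ be the corresponding fraction of $G\times G^c$. Let $\bar\Phi$ be the standard normal upper tail function.

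\begin{thm}\label{thm:sharp}
Suppose that Assumptions \ref{ass:model} and \ref{ass:sample} hold and that the model is balanced.
\begin{enumerate}[label=(\alph*)]
\item Let $N/(m^2\log p)\to\alpha\in[0,\infty]$. The probability that some $\mathcal A_\tau$ recovers the groups tends to one if $\alpha>(2-\sqrt{2v})^2$, and to zero if $\alpha<(2-\sqrt{2v})^2$.
\item The same holds, with critical value $(2+\sqrt{2+2v})^2$, for the event that the edges of some $\mathcal A_\tau$ are exactly the within-group pairs.
\item If $\sqrt N/m\to\mu_0<\infty$, then in probability, uniformly in $t\ge0$,
\[
\mathrm{ED}_{\rm in}(t/\sqrt N)\to\bar\Phi(t-\mu_0),\qquad\mathrm{ED}_{\rm out}(t/\sqrt N)\to\bar\Phi(t).
\]
If $\sqrt N/m\to\infty$, then $\mathrm{ED}_{\rm in}(1/(2m))\to1$ and $\mathrm{ED}_{\rm out}(1/(2m))\to0$ in probability.
\end{enumerate}
\end{thm}

Every limit in Theorem \ref{thm:sharp} depends on $T$ only through $N$. In this sense $T$ and $p^2/T$ observations are equivalent. To first order in $N$, recovery fails between
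\[
T_-=\frac{p^2}{T_+}\qquad\text{and}\qquad T_+=p+(2-\sqrt{2v})^2m^2\log p .
\]
For example, take $m=p^{3/4}$ and sample sizes allowed by Assumption \ref{ass:sample}. Recovery succeeds for $p^{1/4}\ll T\le1.6\,p^{1/2}/\log p$. It fails for $1.7\,p^{1/2}/\log p\le T\le0.6\,p^{3/2}\log p$, and it succeeds again for $T\ge0.61\,p^{3/2}\log p$. Part (c) shows that a non-vanishing density within a group is compatible with a vanishing density between groups if and only if $N/m^2\to\infty$.

\subsection{Group identification without sparsity}

Small samples have a second advantage. The implicit ridge $\kappa$ is of order $p/T$ when $T\ll p$, and it damps the idiosyncratic correlations while leaving the factors visible. Let $\mathcal A_{\tau,k}$ be the graph that joins two assets when they have at least $k$ common neighbors in $\mathcal A_\tau$.

\begin{thm}\label{thm:dense}
Suppose that Assumptions \ref{ass:model} and \ref{ass:sample} hold and that
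\begin{equation}\label{eq:small}
T=o\big(\min\{p/\sqrt m,\ p^2/(m^2\log p)\}\big).
\end{equation}
There are constants $\theta,\eta>0$ such that the following hold with probability tending to one. In $\mathcal A_{\theta/m}$, every asset has at least $\eta m$ neighbors in its own group and $o(m)$ neighbors outside it, uniformly over assets. Moreover, $\mathcal A_{\theta/m,\eta m}$ recovers the groups.
\end{thm}

Condition \eqref{eq:small} can always be met by discarding data, since it holds for $T\le r\log p$. Hence any $T\gg p^{1-v}$ suffices for exact recovery, for every $v\in(0,1)$. The two thresholds use the order of $m$, but the numbers of global and local factors are not needed. The sample size is below the $p^{8v}\log p$ of \citet{oh} when $v>1/9$. For $v<1/9$ theirs is smaller, under their additional conditions.

The next result shows that the conclusion of Theorem \ref{thm:dense} can be lost with infinitely many observations.

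\begin{proposition}\label{prop:example}
For each $v\in(0,1)$, there is a sequence of models that satisfy Assumption \ref{ass:model} and whose normalized population IFAM has the following properties at every threshold $\tau\ge0$. The thresholded graph does not recover the groups, and its degrees are below $2\sqrt m$. In particular, for fixed $\eta>0$ and large $p$, no two assets have $\eta m$ common neighbors.
\end{proposition}

These models violate the sparsity assumption of \citet{oh}, so there is no conflict with their theorem.

\begin{remark}
For $T<p$, the matrix $H$ is unchanged when $X$ is multiplied on the right by any invertible matrix, random or not. All our results for $T<p$ therefore extend to returns $s_tY_t$ with an arbitrary positive common volatility process $s_t$, and to separable serial dependence.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In Gaussian multi-level factor models that satisfy Assumptions \ref{ass:model} and \ref{ass:sample}, IFAM can be used without a penalized precision matrix estimator. With uncorrelated errors, the success of thresholding is decided by $\max(T,p^2/T)-p$, and we found the exact boundary in the balanced model. A suitably small sample also removes the need for idiosyncratic sparsity.

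Our negative results concern the thresholded graph. Methods that pool many entries, such as spectral clustering, may succeed between $T_-$ and $T_+$. We have not treated such methods in that range, nor the cases $T=O(r)$ and $|T-p|=O(\log p)$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:law}}

We derive a Stein identity from infinitesimal rotations, in the spirit of \citet{meckes}. We use it for moments as in \citet{chatterjee}, and for Gaussian interpolation as in \citet{cck}. The main point is to weight the rotations so that one trace in the identity vanishes and the other has a deterministic lower bound.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:law}.}
In Steps 1--4, we assume $T<p$.

\emph{Step 1: algebraic identities.} Put $M=\Sigma\Omega_\kappa=I-\kappa\Omega_\kappa$, $V=M(I-M)=\kappa\Gamma^2$ and $E=H-M$. Then $W=V^{-1/2}EV^{-1/2}$ and $\nu=\tr V$. The matrices $M$, $I-M$ and $V$ are commuting positive definite contractions. From $\tr H=\tr M$ and $H^2=H$, we get $\tr E=0$ and $E^2=V+E-ME-EM$. Therefore
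\begin{equation}\label{eq:alg}
\tr(VW)=0,\qquad WVW=I+(I-M)W-WM .
\end{equation}
Let $\Psi=I-MW$ and $D=\tr(V\Psi)=\nu-\tr(ME)$. Since $0\le\tr E^2=\nu-2\tr(ME)$, we always have
\begin{equation}\label{eq:D}
D\ge\nu/2 .
\end{equation}

\emph{Step 2: the Stein identity.} For a deterministic antisymmetric matrix $\Theta$, the map $X\mapsto\Sigma^{1/2}e^{t\Theta}\Sigma^{-1/2}X$ preserves the law of $X$. Let $\partial_\Theta$ denote the derivative at $t=0$. Then $\partial_\Theta H$ is the sum of $(I-H)\Sigma^{1/2}\Theta\Sigma^{-1/2}H$ and its transpose. We have
\begin{gather*}
\Sigma^{1/2}\Theta\Sigma^{-1/2}=MV^{-1/2}\Theta V^{-1/2}(I-M),\\
(I-H)M=V^{1/2}\Psi^\top V^{1/2},\qquad(I-M)H=V^{1/2}(\Psi+W)V^{1/2}.
\end{gather*}
Hence $\partial_\Theta W$ is the sum of $\Psi^\top\Theta(\Psi+W)$ and its transpose, that is,
\begin{equation}\label{eq:flow}
\partial_\Theta W=\Psi^\top\Theta W-W\Theta\Psi .
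\end{equation}
Since $W$ ranges over a compact set, $\E\,\partial_\Theta\varphi(W)=0$ for every $C^1$ function $\varphi$.

Let $x_b=u_b^\top Ww_b$, let $g$ be a $C^1$ function on $\mathbb R^d$, and fix $a$. Take $\Theta_k=Ve_kw_a^\top-w_ae_k^\top V$ and $\varphi_k=(u_a^\top We_k)g(x)$, and sum over $k=1,\dots,p$. By \eqref{eq:flow} and $\tr(VW)=0$,
\[
\sum_ku_a^\top(\partial_{\Theta_k}W)e_k=Dx_a+h_a,\qquad h_a=u_a^\top(\Psi^\top VW-WV\Psi^\top)w_a .
\]
Also, $\sum_k(u_a^\top We_k)\Theta_k=VWu_aw_a^\top-w_au_a^\top WV$, and \eqref{eq:flow} is linear in $\Theta$. We obtain
\begin{equation}\label{eq:stein}
\E[(Dx_a+h_a)g(x)]=\sum_b\E[s_{ab}\,\partial_bg(x)],
\end{equation}
where
\begin{align*}
s_{ab}={}&(u_b^\top\Psi^\top w_a)(u_a^\top WVWw_b)+(u_b^\top WVWu_a)(w_a^\top\Psi w_b)\\
&-(u_b^\top\Psi^\top VWu_a)(w_a^\top Ww_b)-(u_b^\top Ww_a)(u_a^\top WV\Psi w_b).
\end{align*}

\emph{Step 3: moments.} For a random matrix $A$, let $[A]$ be the supremum of $\|u^\top Aw\|_q$ over deterministic unit vectors $u,w$. This norm is invariant under transposition and does not increase under multiplication by deterministic contractions. Put $\delta=[W]<\infty$. Then $[\Psi-I]\le\delta$, and $[WVW-I]\le2\delta$ by \eqref{eq:alg}. Since $0\preceq WMVW\preceq WVW$, the Cauchy--Schwarz inequality gives $[WMVW]\le1+2\delta$. Thus both
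\[
\Psi^\top VW=VW-WMVW\qquad\text{and}\qquad WV\Psi^\top=WV-WVWM
\]
have norm $[\,\cdot\,]$ at most $1+3\delta$. By H\"older's inequality,
\begin{equation}\label{eq:rem}
\|h_a\|_q\le6(1+\delta),\qquad\|s_{ab}-c_{ab}\|_{q/2}\le8\delta+10\delta^2 .
\end{equation}
As $|c_{ab}|\le2$, we also have $\|s_{ab}\|_{q/2}\le10(1+\delta)^2$. Apply \eqref{eq:stein} with $d=1$ and $g(x)=x^{q-1}$. Using \eqref{eq:D} and taking the supremum over $u_1,w_1$, we find
\[
\tfrac\nu2\delta^q\le6(1+\delta)\delta^{q-1}+10(q-1)(1+\delta)^2\delta^{q-2}\le10q(1+\delta)^2\delta^{q-2}.
\]
Hence $\delta/(1+\delta)\le\sqrt{20q/\nu}\le1/2$. So $\delta\le1$ and $\delta\le\sqrt{80q/\nu}$, which proves (a).

\emph{Step 4: interpolation.} Take $q=2\lceil L\rceil\le4L$. In terms of $y=\sqrt\nu x$, identity \eqref{eq:stein} reads
\[
\E[y_ag(y)]=\sum_b\E[s_{ab}\partial_bg(y)]+\E[\epsilon_ag(y)],\qquad\epsilon_a=\frac{(\nu-D)x_a-h_a}{\sqrt\nu}.
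\]
Expanding $\nu-D=\tr(MVW)$ in an eigenbasis of $M$ gives $\|\nu-D\|_q\le\nu\delta$. Hence $\|\epsilon_a\|_{q/2}\le CL/\sqrt\nu$. Since $(d^2)^{2/q}\le e^2$, this bound and \eqref{eq:rem} give
\[
\E\max_a|\epsilon_a|\le CL/\sqrt\nu,\qquad\E\max_{a,b}|s_{ab}-c_{ab}|\le C\sqrt{L/\nu}.
\]
Take $Z$ independent of $X$, and let $y(t)=\sqrt t\,y+\sqrt{1-t}\,Z$. The identity above and Gaussian integration by parts yield
\[
\frac{d}{dt}\E f(y(t))=\frac12\sum_{a,b}\E\big[(s_{ab}-\cov(Z_a,Z_b))\,\partial_a\partial_bf(y(t))\big]+\frac1{2\sqrt t}\sum_a\E[\epsilon_a\partial_af(y(t))].
\]
Integrating over $t\in(0,1)$ proves (b).

\emph{Step 5: the case $T>p$.} Keep $p$ and $T$ fixed. For $n>T$, stack $nX$ on top of an independent $n\times T$ standard Gaussian matrix $\Xi_n$. This is a sample of size $T<p+n$ with covariance matrix $\diag(n^2\Sigma,I_n)$, and we mark its quantities by the index $n$. The equation
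\[
\tr n^2\Sigma(n^2\Sigma+\kappa_nI)^{-1}+\frac n{1+\kappa_n}=T
\]
forces $\kappa_n\le n$. So its first term tends to $p$ as $n\to\infty$, which gives $\kappa_n/n\to1/(T-p)$ and $\nu_n\to T-p$. The matrices $n(I-M_n)$ and $nV_n$ are block diagonal, and their leading $p\times p$ blocks both tend to $\Sigma^{-1}/(T-p)$. The leading block of $n(I-H_n)$ is
\[
n\{I+n^2X(\Xi_n^\top\Xi_n)^{-1}X^\top\}^{-1},
\]
which tends to $(XX^\top)^{-1}$ in probability. The leading block of $W_n$ therefore tends to $I-(T-p)\Sigma^{1/2}(XX^\top)^{-1}\Sigma^{1/2}=W$. Part (a) follows by Fatou's lemma, and part (b) by bounded convergence. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:order}}

Assumptions \ref{ass:model} and \ref{ass:sample} are in force in the four lemmas below. All error terms are uniform over assets and groups.

\begin{lemma}\label{lem:kappa}
We have $1+\kappa=o(m)$ and $\nu/\log p\to\infty$. If $T<p$, then $1+\kappa\asymp p/T$, $N\asymp\kappa p$ and $\nu\ge cT(p-T)/p$. If also $\Sigma_u=\sigma^2I$, then $N=(1+o(1))\kappa p/\sigma^2$.
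\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:kappa}.}
The case $T>p$ is immediate, so let $T<p$. Put $K=(\Sigma_u+\kappa I)^{-1}$. The matrix $K-\Omega_\kappa$ is positive semidefinite, has rank at most $r$, and has norm at most $\min\{1/\kappa,C/(1+\kappa)\}$. Both $\tr K$ and $\tr\Sigma_uK$ are of order $p/(1+\kappa)$. Since $p-T=\kappa\tr\Omega_\kappa$, we get
\[
p-T=(1+O(r/p))\,\kappa\tr K,\qquad T=\tr\Sigma_uK+O(r).
\]
Now $r\asymp p/m$ and $r=o(T)$. Hence $1+\kappa\asymp p/T=o(m)$, and
\[
N=\frac{p(p-T)}T=(1+o(1))\,\kappa p\,\frac{\tr K}{\tr\Sigma_uK}.
\]
At least $p-r$ eigenvalues of $\Sigma$ lie in $[c,C]$, so $\nu\ge c\kappa p/(1+\kappa)^2\asymp T(p-T)/p$. This is at least of order $\min(T,p-T)\gg\log p$. $\blacksquare$

\medskip
Put $R=\rho(\Omega_\kappa)$, $\gamma_i=\Gamma e_i/\sqrt{[\Omega_\kappa]_{ii}}$, $u_i=\gamma_i/|\gamma_i|$, and
\[
y_{ij}=\sqrt\nu\,u_i^\top Wu_j,\qquad\xi_{ij}=\gamma_i^\top W\gamma_j=|\gamma_i||\gamma_j|\,y_{ij}/\sqrt\nu .
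\]
Since $\Gamma^2\preceq\Omega_\kappa$, we have $|\gamma_i|\le1$. By \eqref{eq:W},
$\hat R_{ij}=(R_{ij}+\xi_{ij})/\sqrt{(1-\xi_{ii})(1-\xi_{jj})}$.
Apply Proposition \ref{prop:law}(a) with $q=2\lceil2\log p\rceil$, Markov's inequality and a union bound. With probability tending to one,
\begin{equation}\label{eq:expand}
\max_{i,j}|y_{ij}|\le C\sqrt{\log p}\qquad\text{and}\qquad\hat R_{ij}=(1+o(1))(R_{ij}+\xi_{ij})\quad\text{for all }i\ne j .
\end{equation}

\begin{lemma}\label{lem:proj}
Let $\Lambda$ be diagonal with entries in $[c,C]$. Let $P$ and $\Pl$ be the orthogonal projections onto $\col(\Lambda B)$ and onto the span of the local columns of $\Lambda B$, and let $Q=P-\Pl$. Then $\Pl_{ij}=0$ when $g_i\ne g_j$, and there is a constant $a>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item $a/m\le\Pl_{ii}\le C/m$ and $Q_{ii}=o(1/m)$;
\item for every group $G$ and $S\subset G$, at least $a|S||G\setminus S|$ pairs $(i,j)\in S\times(G\setminus S)$ satisfy $\Pl_{ij}\ge a/m$.
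\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:proj}.}
Local columns of different groups have disjoint supports, so $\Pl$ is block diagonal. We have $B^\top\Lambda^2B\succeq cI$, and the local part of each row of $\Lambda B$ has squared norm at most $C/m$. Hence $\Pl_{ii}\le C/m$. It follows that $|\Pl_{ij}|\le C/m$ and that the absolute row sums of $\Pl$ are bounded. The matrix $Q$ projects onto the columns of $(I-\Pl)\Lambda B_c$. The rows of the latter have squared norm at most $Cr_c/p$. Its Gram matrix is a Schur complement of $B^\top\Lambda^2B$, and so is at least $cI$. Thus $Q_{ii}\le Cr_c/p=o(1/m)$.

Let $h=\Lambda b^G$. Then $\Pl h=h$ and $h_i\asymp m^{-1/2}$ on $G$. So $\Pl_{ii}\ge h_i^2/|h|^2\ge c/m$ for $i\in G$. By Assumption \ref{ass:model}(c),
\[
\sum_{i\in S,\ j\in G\setminus S}h_i\Pl_{ij}h_j=h_S^\top(h-\Pl h_S)=\dist^2\big(h_S,\col(\Lambda B_G)\big)\ge\frac{c|S||G\setminus S|}{m^2}.
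\]
Each term is at most $C/m^2$. Therefore a fixed positive fraction of the terms are at least $c/(2m^2)$, which proves (b). $\blacksquare$

\begin{lemma}\label{lem:diag}
Let $\Sigma_u=\diag(d_1,\dots,d_p)$, and take $\Lambda^2=(1+\kappa)(\Sigma_u+\kappa I)^{-1}$ in Lemma \ref{lem:proj}. For $i\ne j$,
\[
R_{ij}=\Pl_{ij}+o(1/m),\qquad u_i^\top u_j=o(1),\qquad N|\gamma_i|^2|\gamma_j|^2/\nu\asymp1 .
\]
The last quantity tends to one if $\Sigma_u=\sigma^2I$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:diag}.}
Let $A=\Lambda B\Sigma_FB^\top\Lambda/(1+\kappa)$, so that $(1+\kappa)\Omega_\kappa=\Lambda(I+A)^{-1}\Lambda$. The matrix $A$ has the same range as $P$. Its nonzero eigenvalues are at least $1/\varepsilon$, where $\varepsilon=C(1+\kappa)/m\to0$ by Lemma \ref{lem:kappa}. We have
\[
(I+A)^{-1}=I-\Pl-Q+P(I+A)^{-1}P .
\]
The entries of $Q$ are $o(1/m)$, and those of the last term are at most $\varepsilon\max_iP_{ii}=o(1/m)$ in absolute value. Since $R=\rho((I+A)^{-1})$, this proves the first claim. It also gives $[\Omega_\kappa]_{ii}=(1+o(1))/(d_i+\kappa)$.

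Next, $\Gamma^2=\Omega_\kappa\Sigma\Omega_\kappa$ gives
\[
(1+\kappa)^2\Gamma^2=\Lambda(I+A)^{-1}\Lambda\Sigma_u\Lambda(I+A)^{-1}\Lambda+(1+\kappa)\Lambda A(I+A)^{-2}\Lambda .
\]
Because $|(I+A)^{-1}e_i-e_i|\le|Pe_i|\le Cm^{-1/2}$, the first term equals $\Lambda^4\Sigma_u$ up to $o(1)$ in each entry. The entries of the second term are $O((1+\kappa)\varepsilon/m)=o(1)$. Hence $u_i^\top u_j=o(1)$ and $|\gamma_i|^2=(1+o(1))d_i/(d_i+\kappa)$.

If $T>p$, then $|\gamma_i|=1$ and $\nu=N$. If $T<p$, then
\[
\nu=\kappa\tr\Gamma^2=(1+o(1))\,\kappa\sum_i\frac{d_i}{(d_i+\kappa)^2}.
\]
So $|\gamma_i|^2|\gamma_j|^2/\nu\asymp1/(\kappa p)$, and this ratio is $(1+o(1))\sigma^2/(\kappa p)$ when $\Sigma_u=\sigma^2I$. Lemma \ref{lem:kappa} completes the proof. $\blacksquare$

\begin{lemma}\label{lem:transfer}
Let $\Sigma_u$ be diagonal, let $y=(y_{ij})_{i<j}$, and let $Z=(Z_{ij})_{i<j}$ have independent standard normal entries. Let $F$ be a minimum of maxima of minima of coordinates, where each minimum or maximum has at most $p^\ell$ terms and $\ell$ is fixed. For fixed $t<t'$,
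\[
\P\big(F(y)\le t\sqrt{\log p}\big)\le\P\big(F(Z)\le t'\sqrt{\log p}\big)+o(1),
\]
and the same holds for $-F$. In particular, over a deterministic set of $p^{\zeta+o(1)}$ pairs with $\zeta>0$, the maxima of $y_{ij}$ and of $-y_{ij}$ are both $(\sqrt{2\zeta}+o_P(1))\sqrt{\log p}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:transfer}.}
Replace each maximum by $\beta^{-1}\log\sum_ke^{\beta z_k}$, and each minimum by the same expression with $-\beta$ in place of $\beta$. The gradient of such a function is a probability vector, and the absolute values of its second derivatives sum to at most $2\beta$. By the chain rule, the resulting function $F_\beta$ satisfies
\[
|F-F_\beta|\le3\ell\beta^{-1}\log p,\qquad\sum_a|\partial_aF_\beta|\le1,\qquad\sum_{a,b}|\partial_a\partial_bF_\beta|\le6\beta .
\]
Put $s=(t'-t)/3$ and $\beta=3\ell\sqrt{\log p}/s$. Let $g:\mathbb R\to[0,1]$ be smooth, equal to one below $t+s$ and to zero above $t'-s$. The function $f=g(F_\beta/\sqrt{\log p})$ lies between the indicators of $\{F\le t\sqrt{\log p}\}$ and $\{F\le t'\sqrt{\log p}\}$. It has $f_1=O(1/\sqrt{\log p})$ and $f_2=O(1)$. By Lemma \ref{lem:diag}, Proposition \ref{prop:law}(b) applies with $\Delta=o(1)$. Since $\nu/\log p\to\infty$, it gives $\E f(y)-\E f(Z)\to0$. The argument for $-F$ is identical. The last claim follows from the corresponding fact for independent normal variables. $\blacksquare$

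\medskip\noindent\textbf{Proof of Theorem \ref{thm:order}.}
By \eqref{eq:expand} and Lemma \ref{lem:diag}, with probability tending to one, $\max_{i\ne j}|\xi_{ij}|\le C\sqrt{\log p/N}$ and
\begin{equation}\label{eq:main}
\hat R_{ij}=\Pl_{ij}+\xi_{ij}+o\big(1/m+\sqrt{\log p/N}\big)\quad\text{for all }i\neq j .
\end{equation}

(a) If $C_1$ is large, then $|\hat R_{ij}-\Pl_{ij}|<a/(2m)$ for all $i\ne j$. Take $\theta=a/2$. No edge of $\mathcal A_{\theta/m}$ joins two groups. By Lemma \ref{lem:proj}(b), every division of a group into two nonempty parts is crossed by an edge. So each group is connected.

(b) Choose distinct assets $i$ and $k$ with $|\gamma_i|$ minimal and $|\gamma_k|$ maximal. Put $\omega=|\gamma_i||\gamma_k|/\sqrt\nu\asymp N^{-1/2}$. For every $j$, the coefficient of $y_{ij}$ in $\xi_{ij}$ is at most $\omega$, and that of $y_{kj}$ in $\xi_{kj}$ is at least $\omega$. By \eqref{eq:main} and Lemma \ref{lem:transfer},
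\begin{align*}
\max_{j\in g_i\setminus\{i\}}\hat R_{ij}&\le C/m+(\sqrt{2v}+o_P(1))\,\omega\sqrt{\log p},\\
\max_{j\notin g_k}\hat R_{kj}&\ge-C/m+(\sqrt2+o_P(1))\,\omega\sqrt{\log p}.
\end{align*}
We have $v<1$ and $1/m\le\sqrt{c_1\log p/N}$. So if $c_1$ is small, the second maximum exceeds the first with probability tending to one. On this event, any threshold that leaves $i$ a neighbor in its own group also joins $k$ to another group. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
In the balanced model, $\Pl_{ij}=1/m$ within groups. Put $\mu=\sqrt N/m$. By \eqref{eq:main} and Lemma \ref{lem:diag}, uniformly in $i\ne j$,
\[
\sqrt N\hat R_{ij}=\mu\mathbf 1(g_i=g_j)+y_{ij}+o_P(\mu+\sqrt{\log p}).
\]
If $\alpha=\infty$, the threshold $1/(2m)$ retains exactly the within-group pairs with probability tending to one. So in (a) and (b) we may assume $\alpha<\infty$. There are $p^{2+o(1)}$ between-group pairs, and Lemma \ref{lem:transfer} gives
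\begin{equation}\label{eq:between}
\max_{g_i\ne g_j}\sqrt{N/\log p}\;\hat R_{ij}\to2\quad\text{in probability}.
\end{equation}

(a) By Lemma \ref{lem:transfer}, the maximum of $\sqrt{N/\log p}\,\hat R_{1j}$ over $j\in g_1\setminus\{1\}$ tends to $\sqrt\alpha+\sqrt{2v}$ in probability. If this limit is below $2$, then \eqref{eq:between} shows that recovery fails at every threshold, with probability tending to one.

Now suppose that $\sqrt\alpha+\sqrt{2v}>2$. Choose $0<t<t'<\sqrt{2v}$ with $\sqrt\alpha+t>2$. Then $\bar\Phi(t'\sqrt{\log p})\ge\pi_0:=m^{\varepsilon-1}$ for some fixed $\varepsilon\in(0,1/2)$ and all large $p$. Put $k=\lceil2/\varepsilon\rceil+1$. We claim that, with probability tending to one, any two assets of a group are joined inside that group by a path of $k+1$ edges, all with $Z_{ij}>t'\sqrt{\log p}$.

By monotonicity, it suffices to consider independent edges of probability $\pi_0$. Fix the two endpoints and divide the rest of their group into $k$ layers of size at least $m/(2k)$. A set of $s\le1/\pi_0$ vertices has a binomial number of neighbors in a new layer, with mean at least $sm^\varepsilon/(4k)$. By the Chernoff bound, this number is at least $sm^{\varepsilon/2}$, except with probability $e^{-cm^\varepsilon}$. Start from the first endpoint, and keep at most $\lfloor1/\pi_0\rfloor$ reached vertices in each of the first $k-1$ layers. We keep exactly $\lfloor1/\pi_0\rfloor$ vertices in layer $k-1$, and so reach at least $m^{\varepsilon/2}/(2\pi_0)$ in layer $k$. One of these is adjacent to the second endpoint, except with probability $\exp(-m^{\varepsilon/2}/2)$. A union bound over at most $p^2$ pairs proves the claim.

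Let $F$ be the minimum over within-group pairs of the maximum, over paths of $k+1$ edges joining the pair inside its group, of the smallest coordinate on the path. The claim and Lemma \ref{lem:transfer} give $F(y)>t\sqrt{\log p}$ with probability tending to one. Together with \eqref{eq:between}, this shows that $\mathcal A_\tau$ recovers the groups for $\tau=z\sqrt{\log p/N}$ and any fixed $z\in(2,\sqrt\alpha+t)$.

(b) There are $p^{1+v+o(1)}$ within-group pairs. The minimum of $\sqrt{N/\log p}\,\hat R_{ij}$ over them therefore tends to $\sqrt\alpha-\sqrt{2+2v}$ in probability. Comparing with \eqref{eq:between} proves the claim.

(c) By \eqref{eq:expand} and Lemma \ref{lem:diag},
\[
\sqrt N\hat R_{ij}=(1+o_P(1))\big\{\mu\mathbf 1(g_i=g_j)+o(\mu)+(1+o(1))y_{ij}\big\}.
\]
By Proposition \ref{prop:law}(b) with $d=2$, any two distinct coordinates of $y$ converge jointly to independent standard normal variables, uniformly in the choice of coordinates. If $\mu\to\mu_0$, then for fixed $t$ the means of the two densities converge to the stated limits and their variances vanish. The densities are monotone in $t$, and the limits are continuous and vanish at infinity, so the convergence is uniform. If $\mu\to\infty$, then $m\hat R_{ij}-\mathbf 1(g_i=g_j)\to0$ in probability, uniformly in the choice of pair. Hence the expected fractions of misclassified pairs vanish. $\blacksquare$

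\subsection{Proof of Theorem \ref{thm:dense}}

\noindent\textbf{Proof of Theorem \ref{thm:dense}.}
By Lemma \ref{lem:kappa} and \eqref{eq:small}, we have $\kappa\asymp p/T$, $\sqrt m\ll\kappa\ll m$ and $\nu\ge cT$. We use Lemma \ref{lem:proj} with $\Lambda=I$. Let $\Sigma_0=B\Sigma_FB^\top$, $M=I-\kappa\Omega_\kappa$ and $M_0=\Sigma_0(\Sigma_0+\kappa I)^{-1}$. The resolvent identity gives $\|M-M_0\|\le\|\Sigma_u\|/\kappa$. Also $M_0=P-\kappa(\Sigma_0+\kappa I)^{-1}P$, and the nonzero eigenvalues of $\Sigma_0$ are at least $cm$. Therefore
\begin{equation}\label{eq:row}
|(M-\Pl)e_i|\le\frac C\kappa+\frac{C\kappa}m|Pe_i|+|Qe_i|=o(m^{-1/2}),
\end{equation}
and $M_{ii}\le P_{ii}+C/\kappa\le C/\kappa$. Hence $R_{ij}=(1+o(1))M_{ij}$. Since $\kappa\Gamma^2\preceq M$, we also have $|\gamma_i|^2\le M_{ii}/(1-M_{ii})\le C/\kappa$. On the event \eqref{eq:expand},
\[
\max_{i,j}|\xi_{ij}|\le\frac C\kappa\sqrt{\frac{\log p}T}\le\frac{C\sqrt{T\log p}}p=o(1/m).
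\]
By \eqref{eq:row}, each row of $M-\Pl$ has only $o(m)$ entries above $a/(8m)$ in absolute value. Thus, for every $i$,
\begin{equation}\label{eq:most}
|\hat R_{ij}-\Pl_{ij}|<a/(4m)\quad\text{for all but }o(m)\text{ indices }j .
\end{equation}
Take $\theta=a/4$. By \eqref{eq:most}, every asset has $o(m)$ neighbors outside its group. By Lemma \ref{lem:proj}(b) with $S=\{i\}$, it has at least $a(|g_i|-1)-o(m)$ neighbors inside. A common neighbor of two assets from different groups lies outside the group of at least one of them. So such assets have $o(m)$ common neighbors.

It remains to show that each group $G$ is connected in $\mathcal A_{\theta/m,\eta m}$. The vectors $\psi_i=\sqrt m\,\Pl e_i$, $i\in G$, lie in a ball of bounded radius in a space of dimension $r_G\le C$. They satisfy $\psi_i^\top\psi_j=m\Pl_{ij}$ and $|\psi_i|^2\ge a$. Divide the ball into a bounded number of cells of diameter at most $\sqrt a$. If $\psi_j$ and $\psi_k$ lie in the same cell, then $\Pl_{jk}\ge a/(2m)$.

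Let $S\subset G$ be nonempty with $|S|\le|G|/2$. By Lemma \ref{lem:proj}(b), some $i\in S$ has $\Pl_{ik}\ge a/m$ for at least $a|G|/2$ indices $k\in G\setminus S$. For a small enough constant $\eta$, at least $2\eta m$ of these indices belong to one cell. Let $j$ be one of them. By \eqref{eq:most}, all but $o(m)$ of the others are common neighbors of $i$ and $j$. Thus $\mathcal A_{\theta/m,\eta m}$ has an edge from $S$ to $G\setminus S$, and $G$ is connected. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:example}}

\noindent\textbf{Proof of Proposition \ref{prop:example}.}
Take an even number of groups of size $m=n^2\asymp p^v$, with $n\ge3$, and arrange each group as an $n\times n$ grid. Let $P_1$ and $P_2$ average over the rows and over the columns of each grid, so that $P=P_1P_2$ averages over each group. Pair the groups, and let the permutation matrix $\Pi$ exchange each asset with its twin at the same position in the paired group. These four symmetric matrices commute. Put
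\[
L=\big(I-\tfrac12(P_1+P_2)\big)\big(I-\tfrac12\Pi\big),\qquad\Sigma_u=(L+P)^{-1},\qquad\Sigma=mP+\Sigma_u .
\]
The kernel of $L$ is the range of $P$, and its other eigenvalues lie in $[1/4,3/2]$. So Assumption \ref{ass:model} holds with $r_c=0$, $\Sigma_F=mI$ and normalized group indicators as loadings. Moreover, $\Sigma^{-1}=L+P/(m+1)$.

This matrix has a constant diagonal, and each of its rows has exactly $2n-1$ negative entries. The entry at the twin is $-(1-1/n)/2$. The entries at the $2n-2$ other assets in the same row or column of the grid are $-1/(2n)+1/(m(m+1))$. Hence all degrees are below $2\sqrt m$. The twin edges are the heaviest, so any threshold that retains an edge within a group also joins that group to its partner. $\blacksquare$

\end{document}
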